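\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\OO}{\mathcal O}

\begin{document}

\title[Berry--Esseen bounds across phase transitions]{Berry--Esseen bounds across the phase transitions of mean-field models with bounded spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-field models with an arbitrary non-degenerate bounded single-spin distribution and a $C^2$ interaction $F$ with $|F'|\le L$ and $F''\ge -L$. We prove uniform and non-uniform Berry--Esseen bounds comparing the magnetization with an explicit density $f_n$. The constants depend only on $L$ and on the spin distribution, so they stay bounded at critical points and at phase coexistence. The Kolmogorov distance is $\OO(\|f_n\|_\infty/n)$. This is always $\OO(n^{-1/2})$, and it is optimal for lattice spins. For the Ising model with three- and two-body interactions and an external field we determine the error of the normal approximation up to constant factors, uniformly on bounded sets of non-critical parameters. This sharpens and extends results of Eichelsbacher. In zero field, when the critical point is approached along a line $J=1+\alpha K$, the central limit theorem holds exactly if $K\gg n^{-1/2}$, $K\gg n^{-1/4}$ or $K\gg n^{-2/5}$, for negative, zero or positive slope respectively. We also obtain exact rates in the critical window and Cram\'er-type moderate deviations.

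\medskip\noindent
{\bf Mathematics Subject Classifications (2020):} 60F05, 60F10, 82B20, 82B26.

\noindent
{\bf Keywords:} Berry--Esseen bound, saddlepoint approximation, cubic mean-field Ising model, critical window, metastability, Cram\'er-type moderate deviations.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

The fluctuations of the magnetization in a mean-field spin system reflect its phase diagram. They are Gaussian in a pure phase and non-Gaussian at a critical point, and at a first-order transition the mass splits between several phases. Rates of convergence are usually proved for one regime at a time, with constants that deteriorate when another regime is approached. Our purpose is to prove one bound that is valid in all regimes simultaneously, and to deduce from it the true size of the error in the central limit theorem for the \emph{cubic mean-field Ising model}.

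Let $\varrho$ be a probability measure on $\R$ with bounded support which is not a point mass, and let $[x_-,x_+]$ be the convex hull of its support. For spins $x_1,\dots,x_n$ put $S_n=\sum_i x_i$ and $m_n=S_n/n$. An \emph{interaction} $F\in C^2([x_-,x_+])$ defines the Gibbs measure
\begin{equation}\label{gibbs}
\PP_n(dx)=\frac1{Z_n}\exp\bigl(nF(m_n)\bigr)\prod_{i=1}^n\varrho(dx_i).
\end{equation}
We write
$$
\Lambda(t)=\log\int e^{tx}\varrho(dx),\qquad I(x)=\sup_{t\in\R}\{tx-\Lambda(t)\},\qquad \phi=I-F .
$$
The global minimizers of the \emph{free energy} $\phi$ are the phases of the model. The cubic mean-field Ising model is the case
\begin{equation}\label{cubic}
\varrho=\tfrac12\delta_{-1}+\tfrac12\delta_1,\qquad F(x)=\frac K3x^3+\frac J2x^2+hx .
\end{equation}
For a phase $m$ with $\kappa:=\phi''(m)>0$ the rescaled magnetization is
\begin{equation}\label{W}
W_n=\sqrt{n\kappa}\,(m_n-m).
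\end{equation}
Throughout, $Z$ is a standard normal variable and $\dK$ is the Kolmogorov distance.

For \eqref{cubic} with $K>0$ and $h=0$, Contucci, Mingione and Osabutey \cite{CMO} showed that two phases coexist on a curve $\gamma$ which ends at the critical point $(K,J)=(0,1)$. Off $\gamma$ the phase is unique, $\kappa>0$, and $W_n$ is asymptotically normal. For each such $(K,J)$, Eichelsbacher \cite[Theorem 4.1]{E} used exchangeable pairs to prove
\begin{equation}\label{old}
|\PP_n(W_n\le z)-\PP(Z\le z)|\le\frac{c(K,J)}{(1+|z|)\sqrt n},\qquad z\in\R,
\end{equation}
with an unspecified constant. He also gave a conditional Kolmogorov bound on $\gamma$, and upper bounds along the lines $J=1+\alpha K$ with $\alpha<0$ and $K=K_n\to0$ \cite[Theorems 4.2 and 4.3]{E}. The slopes $\alpha\ge0$ are discussed there heuristically, and general $\varrho$ is mentioned but not treated.

For Ising spins and general smooth interactions, Can and R\"ollin \cite{CR} obtained limit theorems with Wasserstein rates. Can and Dang \cite{CD} recently found the phase diagram of \eqref{cubic} in all three parameters. From \cite{CR} they deduced Wasserstein bounds of order $n^{-1/2}$, and $n^{-1/4}$ on the critical curve, with constants depending on the fixed parameters. Berry--Esseen bounds for the $p$-spin model are due to Mukherjee, Liu and Bhattacharya \cite{MLB}. For quadratic $F$ the limit theorems go back to Ellis and Newman \cite{EN}. Rates, also for classes of general $\varrho$, are in \cite{CS,EL,SZ}, and non-uniform bounds are in \cite{LLWC,TT}. Temperatures tending to the critical one are studied in \cite{EL} and, for a diluted model, in \cite{E26}.

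We go beyond these results in two ways. First, we compare $m_n$ with a variable $Y_n$ whose density $f_n$ is proportional to $\sqrt{I''}\,e^{-n\phi}$ on a compact interval $D$ containing all phases. If $|F'|\le L$ and $F''\ge-L$, we prove for $z\in D$ that
\begin{equation}\label{intro1}
|\PP_n(m_n\le z)-\PP(Y_n\le z)|\le\frac{C(\varrho,L)}n\Bigl(f_n(z)+\min\{\PP(Y_n\le z),\PP(Y_n>z)\}\Bigr).
\end{equation}
Nothing is assumed about the number or the degeneracy of the phases, and $\varrho$ need not be lattice or satisfy Cram\'er's condition. One consequence is that \eqref{old} holds for every bounded $\varrho$ and every $C^3$ interaction with a unique non-degenerate phase, with $e^{-cz^2}$ in place of $(1+|z|)^{-1}$.

Secondly, for the model \eqref{cubic} with $\kappa>0$ we prove
\begin{equation}\label{intro2}
\dK(W_n,Z)\asymp\min\Bigl\{1,\ \sqrt{\frac\kappa n}+\frac{|m|}{\sqrt{n\kappa}}+\frac{|\phi'''(m)|}{\sqrt{n\kappa^3}}+\frac1{n\kappa^2}+e^{-n\Delta}\Bigr\}.
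\end{equation}
Here $\Delta$ is the free energy gap to the second local minimum, if there is one. The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants. In \eqref{intro2} these depend only on a bound for $|K|,|J|,|h|$. Thus \eqref{intro2} decides for every bounded sequence of non-critical parameters whether $W_n$ is asymptotically normal, and at which rate. On lines of slope $\alpha>0$ it gives the threshold $K_n\gg n^{-2/5}$, whereas \cite[Remark 9]{E} suggests $K_n\gg n^{-1/2}$.

Our proofs do not use Stein's method, and several of their ingredients are classical. The density $f_n$ comes from the saddlepoint approximation of Daniels \cite{D}. Exponential tilting is used as in \cite{BR,H}, and Laplace approximations for integrals like $Z_n$ were studied by Martin-L\"of \cite{ML}. For Ising spins one could use Stirling's formula instead of Section 2. For general $\varrho$ no such local formula is available. We replace it by Theorem \ref{quadrature}, which says that the law of a sample mean, divided by its saddlepoint density, integrates functions like a quadrature rule of mesh $1/n$. The interaction then enters through an elementary estimate that does not involve the phase diagram.

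Section 2 contains the result on independent variables, and Section 3 collects properties of the free energy. In Section 4 we state and prove the Berry--Esseen bounds, including those near the critical point. Section 5 deals with Cram\'er-type moderate deviations. The letters $c,C$ denote positive constants which may change from line to line.

\section{Saddlepoint approach for distributional approximations}

Let $\mathcal G$ be the class of continuous, compactly supported functions on $\R$ which consist of finitely many $C^2$ pieces. For $G\in\mathcal G$ let $\|G''\|$ be the total variation of $G'$, that is, $\int|G''|$ plus the sum of the absolute jumps of $G'$. We write $\widehat G(t)=\int e^{itx}G(x)\,dx$. Then
\begin{equation}\label{elem}
|\widehat G(t)|\le\min\bigl\{\|G\|_1,\ t^{-2}\|G''\|\bigr\},\qquad
\|G'\|_1\le\frac2\ell\|G\|_1+\ell\|G''\|\quad(\ell>0).
\end{equation}
The first bound follows by integration by parts. For the second, take $L^1$ norms in
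$$
\ell G'(x)=G(x+\ell)-G(x)-\int_0^\ell\bigl(G'(x+t)-G'(x)\bigr)\,dt .
$$

\subsection{Edgeworth approximation}

It is well known that Edgeworth expansions for smooth test functions do not require Cram\'er's condition, see \cite{GH}. We need a version that allows corners. Its proof uses the Fej\'er kernel argument from the theory of concentration functions, cf.\ \cite{Es}.

\begin{lemma}\label{edge}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and centered, with $|\xi_1|\le B_0$ and $v=\E\xi_1^2\ge v_0>0$. Put $T=n^{-1/2}\sum_i\xi_i$ and
$$
e_n(w)=\frac{e^{-w^2/(2v)}}{\sqrt{2\pi v}}\Bigl(1+\frac{\E\xi_1^3}{6\sqrt n}\Bigl(\frac{w^3}{v^3}-\frac{3w}{v^2}\Bigr)\Bigr).
$$
Then for all $H\in\mathcal G$
$$
\Bigl|\E H(T)-\int He_n\Bigr|\le\frac{C(B_0,v_0)}n\bigl(\|H\|_1+\|H''\|\bigr).
$$
\end{lemma}

\begin{proof}
Let $\chi(t)=\E e^{it\xi_1}$. There is $\delta=\delta(B_0,v_0)>0$ such that for $|t|\le\delta$
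$$
\log\chi(t)=-\frac{vt^2}2+\frac{(it)^3\E\xi_1^3}6+\OO(t^4),\qquad\Bigl|\log\chi(t)+\frac{vt^2}2\Bigr|\le\frac{vt^2}4 .
$$
We have $\widehat{e_n}(t)=e^{-vt^2/2}\bigl(1+(it)^3\E\xi_1^3/(6\sqrt n)\bigr)$. The inequality $|e^\zeta-1-\zeta|\le|\zeta|^2e^{|\zeta|}$ therefore gives
\begin{equation}\label{low}
|\chi(t/\sqrt n)^n-\widehat{e_n}(t)|\le\frac Cn(t^4+t^6)e^{-vt^2/4},\qquad|t|\le\delta\sqrt n .
\end{equation}

Let $k=\lfloor n/2\rfloor$. Then $|\chi|^n\le|\chi|^{2k}$, and $|\chi|^{2k}$ is the characteristic function of a random variable $X$. The function $\omega(t)=(1-|t|/\delta)_+$ has $\widehat\omega\ge0$. Hence for every $t_0\in\R$
$$
\int|\chi(t)|^{2k}\omega(t-t_0)\,dt=\E\bigl(e^{it_0X}\widehat\omega(X)\bigr)\le\E\,\widehat\omega(X)=\int|\chi|^{2k}\omega\le\int_{-\delta}^\delta e^{-kvt^2/2}dt .
$$
So the integral of $|\chi|^n$ over any interval of length $\delta$ is at most $C/\sqrt n$, and
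\begin{equation}\label{high}
\int_{|t|>\delta\sqrt n}\frac{|\chi(t/\sqrt n)|^n}{t^2}\,dt=\frac1{\sqrt n}\int_{|t|>\delta}\frac{|\chi(t)|^n}{t^2}\,dt\le\frac Cn\sum_{j\ge1}\frac1{(j\delta)^2}\le\frac Cn .
\end{equation}
Also $\int_{|t|>\delta\sqrt n}|\widehat{e_n}|\le C/n$. By \eqref{elem}, $\widehat H$ is integrable, so
$$
\E H(T)-\int He_n=\frac1{2\pi}\int\widehat H(-t)\bigl(\chi(t/\sqrt n)^n-\widehat{e_n}(t)\bigr)\,dt .
$$
The claim follows from \eqref{elem}, \eqref{low} and \eqref{high}.
\end{proof}

\subsection{Saddlepoint approximation}

The function $\Lambda'$ is a smooth increasing bijection from $\R$ onto $(x_-,x_+)$, with $\Lambda''>0$ and inverse $I'$. Let $\mu_n$ be the law of $m_n$ under $\varrho^{\otimes n}$. On $(x_-,x_+)$ define
$$
g_n(x)=\sqrt{\frac{nI''(x)}{2\pi}}\,e^{-nI(x)},\qquad\lambda_n(dx)=\frac{\mu_n(dx)}{g_n(x)} .
$$

\begin{theorem}\label{quadrature}
Let $E\subset(x_-,x_+)$ be a compact interval. There is $C=C(\varrho,E)$ such that for all $n\ge1$ and all $G\in\mathcal G$ supported in $E$
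$$
\Bigl|\int G\,d\lambda_n-\int G(x)\,dx\Bigr|\le C\Bigl(\frac{\|G\|_1}n+\frac{\|G''\|}{n^2}\Bigr).
$$
\end{theorem}

\begin{proof}
Suppose first that $G$ is supported in $E\cap[y-n^{-1/2},y+n^{-1/2}]$ for some $y\in E$. Put $\theta=I'(y)$. The tilted law $e^{\theta x-\Lambda(\theta)}\varrho(dx)$ has mean $y$, variance $v=1/I''(y)$ and third central moment $\Lambda'''(\theta)=-v^3I'''(y)$. Let the variables $\xi_i+y$ be independent with this law. Lemma \ref{edge} applies to them uniformly in $y\in E$.

For $|w|\le1$ with $x=y+w/\sqrt n\in E$ set
$$
q(w)=\sqrt{\frac{I''(x)}{2\pi}}\exp\bigl(-n[I(x)-I(y)-\theta(x-y)]\bigr),\qquad H(w)=\frac{G(x)}{q(w)},
$$
and let $H=0$ elsewhere. The density of $\mu_n$ with respect to the law of $y+T/\sqrt n$ is $e^{-nI(y)-n\theta(x-y)}=g_n(x)/(\sqrt n\,q(w))$. Therefore
$$
\int G\,d\lambda_n=\frac1{\sqrt n}\,\E H(T),\qquad\int G(x)\,dx=\frac1{\sqrt n}\int Hq .
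$$
On the interval where $q$ is defined, $\log q$ and its first two derivatives are bounded uniformly in $n$ and $y$. There Taylor's formula gives
$$
q(w)=\frac{e^{-w^2/(2v)}}{\sqrt{2\pi v}}\Bigl(1+\frac{I'''(y)}{\sqrt n}\Bigl(\frac{vw}2-\frac{w^3}6\Bigr)\Bigr)+\OO\Bigl(\frac1n\Bigr)=e_n(w)+\OO\Bigl(\frac1n\Bigr).
$$
By Lemma \ref{edge} and the product rule,
\begin{equation}\label{local}
\Bigl|\int G\,d\lambda_n-\int G\Bigr|\le\frac{C(\|H\|_1+\|H''\|)}{n^{3/2}}\le C\Bigl(\frac{\|G\|_1}n+\frac{\|G'\|_1}{n^{3/2}}+\frac{\|G''\|}{n^2}\Bigr).
\end{equation}

For general $G$ take a smooth $\psi\ge0$, supported in $[-\frac12,\frac12]$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j/2)=1$. Then \eqref{local} applies to each $G_j(x)=G(x)\psi(\sqrt n\,x-j/2)$. The supports have bounded overlap, so $\sum_j\|G_j\|_1=\|G\|_1$ and
\begin{align*}
\sum_j\|G_j'\|_1&\le\|G'\|_1+C\sqrt n\,\|G\|_1,\\
\sum_j\|G_j''\|&\le\|G''\|+C\sqrt n\,\|G'\|_1+Cn\|G\|_1 .
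\end{align*}
Summing over $j$ shows that the final bound in \eqref{local} holds for $G$. Its middle term is absorbed by the other two, by \eqref{elem} with $\ell=n^{-1/2}$.
\end{proof}

\section{Facts on the free energy}

\subsection{General interactions}

For $L>0$ let $\mathcal F_L$ be the set of all $F\in C^2([x_-,x_+])$ with $|F'|\le L$ and $F''\ge-L$. For $t\ge0$ put
$$
D_t=[\Lambda'(-L-t),\Lambda'(L+t)],\qquad D=D_1=[d_-,d_+].
$$
If $F\in\mathcal F_L$, then $\phi'>t$ to the right of $D_t$ and $\phi'<-t$ to the left of it. So $\phi$ attains its minimum, and all its stationary points lie in $D_0$, which has positive distance from $d_\pm$. Define
\begin{equation}\label{fn}
p_n=e^{nF}g_n=\sqrt{\frac{nI''}{2\pi}}\,e^{-n\phi},\qquad Z_n^*=\int_Dp_n,\qquad f_n=\frac{p_n1_D}{Z_n^*},
\end{equation}
and let $Y_n$ be a random variable with density $f_n$.

\begin{lemma}\label{general}
Let $F\in\mathcal F_L$ and let $m$ be a global minimizer of $\phi$. The following holds with constants depending only on $\varrho$ and $L$.
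\begin{itemize}
\item[(a)] $f_n(x)\asymp\|f_n\|_\infty$ for $|x-m|\le c/\sqrt n$. Moreover $c\le\|f_n\|_\infty\le C\sqrt n$ and $f_n(d_\pm)\le Ce^{-cn}$.
\item[(b)] $p_n(d_+)\le C\bigl(p_n(z)+\int_z^{d_+}p_n\bigr)$ and $p_n(d_-)\le C\bigl(p_n(z)+\int_{d_-}^zp_n\bigr)$ for $z\in D$.
\item[(c)] $|p_n'|\le Cnp_n$ on $D_2$, and for $u\le v$ in $D_2$
$$
\int_u^v|p_n''|\le Cn\Bigl(p_n(u)+p_n(v)+\int_u^vp_n\Bigr).
$$
\end{itemize}
\end{lemma}

\begin{proof}
On $D_2$ we have $I''\asymp1$, $|\phi'|\le C$ and $\phi''\le C$.

(a) The first claim follows from $0\le\phi(x)-\phi(m)\le C(x-m)^2$ on $D$. Together with $\int_Df_n=1$ it gives the second. The third holds because $|\phi'|>\frac12$ outside $D_{1/2}$, so that $\phi(d_\pm)\ge\phi(m)+c$.

(b) Since $\phi$ increases on $[\Lambda'(L),d_+]$, we have $p_n(d_+)\le Cp_n(x)$ for all $x$ in this interval. If $z$ belongs to it, take $x=z$. Otherwise average over $x$. The bound for $p_n(d_-)$ is symmetric.

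(c) We have $|(\log p_n)'|\le Cn$ and $p_n''\ge(\log p_n)''p_n\ge-Cnp_n$. Thus $|p_n''|\le p_n''+2Cnp_n$. Integrate this and use $p_n'(v)-p_n'(u)\le Cn(p_n(u)+p_n(v))$.
\end{proof}

\subsection{The cubic Ising model}\label{seccubic}

Consider \eqref{cubic} with $|K|,|J|,|h|\le B$, so that $F\in\mathcal F_L$ with $L=3B$. Here $I''(x)=1/(1-x^2)$, and
\begin{equation}\label{four}
\phi^{(4)}(x)=\frac{2+6x^2}{(1-x^2)^3}\ge2 .
\end{equation}
The sign of this derivative also underlies the phase diagram in \cite{CD}. By Rolle's theorem $\phi'$ has at most three zeros, so $\phi$ has at most two local minimizers. Let $m$ be a global minimizer and put
$$
\kappa=\phi''(m)=\frac1{1-m^2}-2Km-J,\qquad\tau=\phi'''(m)=\frac{2m}{(1-m^2)^2}-2K,
$$
and $U(y)=\phi(m+y)-\phi(m)$. If there is a second local minimizer $m+y_1$, let $\Delta=U(y_1)\ge0$. Otherwise let $\Delta=\infty$, and omit all terms containing $y_1$ below.

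\begin{lemma}\label{shape}
Let $\kappa>0$. The following holds for $m+y\in D$, with constants depending only on $B$.
\begin{itemize}
\item[(a)] $\tau^2\le C\kappa$ and $U(y)\le C(\kappa y^2+y^4)$.
\item[(b)] There are $c_1,C_1>0$ such that $m\pm c_1\sqrt\kappa\in D$, $c_1\sqrt\kappa\le|y_1|\le C_1\sqrt\kappa$, and
$$
U(y)\ge\frac{\kappa y^2}4\ \text{ if }|y|\le c_1\sqrt\kappa,\qquad U(y)\ge\frac{y^4}{24}\ \text{ if }|y|\ge C_1\sqrt\kappa .
$$
\item[(c)] $U(y)\le\Delta+C\kappa(y-y_1)^2$ if $|y-y_1|\le\sqrt\kappa$.
\item[(d)] $U(y)\ge\min\{c\kappa y^2,\ \Delta+c\kappa(y-y_1)^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivatives of $\phi$ of orders one to five are bounded on $D$. In particular $\kappa,|\tau|\le C$.

(a) Suppose $\tau\ne0$ and take $y=-c_0\tau$ with a small constant $c_0$. Then $m+y\in D$. As $m$ is a global minimizer,
$$
0\le\frac{U(y)}{y^2}\le\frac\kappa2-\frac{c_0\tau^2}6+Cc_0^2\tau^2\le\frac\kappa2-\frac{c_0\tau^2}{12}.
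$$
This is the first bound. The second follows from it and Taylor's formula.

(b) By \eqref{four}, for $y\ne0$,
$$
U(y)\ge\frac{\kappa y^2}2-\frac{|\tau||y|^3}6+\frac{y^4}{12},\qquad\frac{U'(y)}y\ge\kappa-\frac{|\tau y|}2+\frac{y^2}3 .
$$
By (a), we have $|\tau y|\le\kappa$ for $|y|\le c_1\sqrt\kappa$ and $|y|\ge4|\tau|$ for $|y|\ge C_1\sqrt\kappa$, provided $c_1$ is small and $C_1$ is large. This gives both lower bounds, and $U'(y)\ne0$ in both ranges.

(c) We have $U'(y_1)=0$, and $|U''(y)|\le\kappa+|\tau y|+Cy^2\le C\kappa$ for $|y|\le(C_1+1)\sqrt\kappa$.

(d) Suppose first that $\Delta>c_1^4\kappa^2/192$. The minimum of $U$ over $\{|y|\ge c_1\sqrt\kappa\}$ is attained at $\pm c_1\sqrt\kappa$ or at $y_1$, so it is at least $c\kappa^2$. Hence $U(y)\ge c\kappa y^2$ for $c_1\sqrt\kappa\le|y|\le C_1\sqrt\kappa$. Part (b) gives the same for all other $y$.

Now suppose that $\Delta\le c_1^4\kappa^2/192$, so that $\Delta\le y_1^4/192$. Put $t=y/y_1$. Hermite interpolation with the double nodes $0$ and $y_1$, together with \eqref{four}, gives
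$$
U(y)\ge\Delta(3t^2-2t^3)+\frac{y_1^4}{12}\,t^2(1-t)^2 .
$$
For $t\le\frac12$ the right side is at least $y_1^2y^2/48$. For $t\ge\frac12$ we use $3t^2-2t^3=1-(1-t)^2(1+2t)$ and $1+2t\le8t^2$ to get
$$
U(y)\ge\Delta+\Bigl(\frac{y_1^4}{12}-8\Delta\Bigr)t^2(1-t)^2\ge\Delta+\frac{y_1^2(y-y_1)^2}{96}.
$$
Since $y_1^2\ge c_1^2\kappa$, the claim follows.
\end{proof}

\section{Uniform and non-uniform Berry--Esseen bounds for the magnetization}

We begin with the general result. Since its constants do not depend on $F$, the interaction may vary with $n$.

\begin{theorem}[Berry--Esseen bounds across phase transitions]\label{main}
Let $\varrho$ have bounded support and not be a point mass, and let $L>0$. There are $c,C>0$, depending only on $\varrho$ and $L$, such that the following holds for all $n\ge1$ and $F\in\mathcal F_L$, with $Y_n$ and $f_n$ as in \eqref{fn}.

{\bf (1).} We have $\PP_n(m_n\notin D)\le Ce^{-cn}$, and for every $z\in D$
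$$
|\PP_n(m_n\le z)-\PP(Y_n\le z)|\le\frac Cn\Bigl(f_n(z)+\min\{\PP(Y_n\le z),\PP(Y_n>z)\}\Bigr).
$$

{\bf (2).} We have $\dK(m_n,Y_n)\le C\|f_n\|_\infty/n$. In particular $\dK(m_n,Y_n)\le C/\sqrt n$.

{\bf (3).} If $\varrho$ is a lattice distribution, then $\dK(m_n,Y)\ge c\|f_n\|_\infty/n$ for every random variable $Y$ with a continuous distribution function.
\end{theorem}

\begin{remark}
For lattice spins, $Y_n$ is thus a best continuous approximation of $m_n$ up to a constant factor. Note that $1/\|f_n\|_\infty\asymp\int_De^{-n(\phi-\min\phi)}$. If $F$ is fixed and smooth, and $\phi$ has a unique global minimizer at which the first non-zero derivative has order $2k$, then the bound in (2) has order $n^{-1+1/(2k)}$. At the critical points of \eqref{cubic} this is $n^{-3/4}$.
\end{remark}

The next theorem extends \cite[Theorems 4.1 and 4.2]{E} to general spins and interactions, with a Gaussian weight. If the phase is unique one may take $A=\R$.

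\begin{theorem}[Non-uniform bounds for a fixed interaction]\label{fixed}
Let $\varrho$ be as in Theorem \ref{main} and $F\in C^3([x_-,x_+])$. Let $m$ be a global minimizer of $\phi$ with $\kappa=\phi''(m)>0$, and let $A$ be a Borel neighborhood of $m$ whose closure contains no other global minimizer. There are $c,C>0$, depending on $\varrho,F,A$, such that
$$
\bigl|\PP_n(W_n\le z\mid m_n\in A)-\PP(Z\le z)\bigr|\le\frac{Ce^{-cz^2}}{\sqrt n}
$$
for all $z\in\R$ and all $n$ with $\PP_n(m_n\in A)>0$.
\end{theorem}

For the cubic model we determine the dependence on the parameters.

\begin{theorem}[Exact order of the normal approximation]\label{exact}
Consider the model \eqref{cubic} with $|K|,|J|,|h|\le B$. Let $m$ be a global minimizer of $\phi$ with $\kappa>0$, let $\tau$ and $\Delta$ be as in Section \ref{seccubic}, and put
$$
R_n=\sqrt{\frac\kappa n}+\frac{|m|}{\sqrt{n\kappa}}+\frac{|\tau|}{\sqrt{n\kappa^3}}+\frac1{n\kappa^2}.
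$$
There are $c,C>0$, depending only on $B$, such that for all $n\ge1$
\begin{equation}\label{twosided}
c\min\{1,R_n+e^{-n\Delta}\}\le\dK(W_n,Z)\le C\min\{1,R_n+e^{-n\Delta}\}.
\end{equation}
If $n\kappa^2\ge1$, then moreover for all $z\in\R$
\begin{equation}\label{nonunif}
|\PP_n(W_n\le z)-\PP(Z\le z)|\le CR_ne^{-cz^2}+C\exp\Bigl(-n\Delta-\frac{cz^2}{n\kappa^2}\Bigr).
\end{equation}
\end{theorem}

We now approach the critical point along a line of arbitrary slope.

\begin{theorem}[Thresholds near the critical point]\label{lines}
Fix $\alpha\in\R$ and consider \eqref{cubic} with $h=0$ and $J=1+\alpha K$. There is $K_0(\alpha)>0$ such that for $0<K\le K_0(\alpha)$ the phase is unique, $\kappa>0$, and the following holds for all $n\ge1$, with constants depending only on $\alpha$.

{\bf (1).} If $\alpha<0$, then $\dK(W_n,Z)\asymp\min\{1,\ (nK)^{-1/2}+(nK^2)^{-1}\}$.

{\bf (2).} If $\alpha=0$, then $\dK(W_n,Z)\asymp\min\{1,\ (K^2\sqrt n)^{-1}\}$.

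{\bf (3).} If $\alpha>0$, then $\dK(W_n,Z)\asymp\min\{1,\ (K\sqrt n)^{-1}+e^{-n\Delta}\}$, where $\Delta\sim2\sqrt3\,\alpha^{3/2}K^{5/2}$ as $K\to0$.

In particular, if $0<K=K_n\to0$, then $W_n$ converges in distribution to $Z$ if and only if $n^{1/2}K_n\to\infty$ in case (1), $n^{1/4}K_n\to\infty$ in case (2), and $n^{2/5}K_n\to\infty$ in case (3).
\end{theorem}

Our last result in this section concerns the critical window. For $b\in\R^3\times(0,\infty)$ let $X_b$ have density proportional to $e^{Q_b}$, where
$$
Q_b(x)=b_1x+b_2\frac{x^2}2+b_3\frac{x^3}3-b_4\frac{x^4}{12}.
$$

\begin{theorem}[Exact order in the critical window]\label{window}
Consider \eqref{cubic} and put $a=(n^{3/4}h,\ n^{1/2}(J-1),\ n^{1/4}K,\ 1)$. Let $B\ge1$ and suppose that $a$ and $b$ lie in $[-B,B]^3\times[1/B,B]$. Then, with constants depending only on $B$,
$$
\dK\bigl(S_n/n^{3/4},X_b\bigr)\asymp|a-b|+\frac1{\sqrt n}.
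$$
\end{theorem}

\begin{remark}
We compare the last two theorems with \cite[Theorem 4.3]{E}, where $h=0$ and $\alpha<0$.

In part (1) of that theorem, $a=(0,\alpha,n^{-1/4},1)$ and $b=(0,\alpha,0,J^3)$. So its rate $n^{-1/4}$, which \cite[Remark 8]{E} identifies as a limit of the method, is the true order. Keeping the cubic term in the density improves it to $n^{-1/2}$.

In part (2), $b=(0,0,0,J^3)$, and the true order is $K_n\sqrt n+n^{-1/2}$. This is smaller than the bound $n^{-1/4}$ given there when $K_n=o(n^{-3/4})$.

In part (3), $K_n=n^{-2\delta}$, and the true order is $n^{\delta-1/2}$ for $0<\delta\le\frac16$ and $n^{4\delta-1}$ for $\frac16\le\delta<\frac14$. These are the upper bounds reached in the proof in \cite{E}. In the statement there the two ranges are interchanged.

Part (4) cannot hold as stated: in its regime $S_n/n^{3/4}=(n\kappa^2)^{-1/4}W_n$ tends to $0$ in probability.
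\end{remark}

\begin{remark}
The case $\alpha=0$, $K_n=n^{-1/4}$ was left open in \cite[Remark 9]{E}. By Theorem \ref{window}, $S_n/n^{3/4}$ has a limit with density proportional to $\exp(x^3/3-x^4/12)$, and the rate is exactly $n^{-1/2}$. For $\alpha>0$ and $n^{-1/2}\ll K_n=\OO(n^{-2/5})$, the central limit theorem fails because the metastable state of negative magnetization keeps a positive share of the mass.
\end{remark}

We turn to the proofs. Let $M_n(A)=\int_Ae^{nF}d\mu_n$, so that $Z_n=M_n(\R)$ and $\PP_n(m_n\in A)=M_n(A)/Z_n$.

\begin{lemma}\label{interval}
Let $F\in\mathcal F_L$. There is $C=C(\varrho,L)$ such that for every interval $A\subset D_2$ with endpoints $u\le v$, each of which may or may not belong to $A$,
\begin{equation}\label{int}
\Bigl|M_n(A)-\int_u^vp_n\Bigr|\le\frac Cn\Bigl(p_n(u)+p_n(v)+\int_u^vp_n\Bigr).
\end{equation}
Moreover
\begin{equation}\label{outside}
M_n((d_+,\infty))\le\frac Cn\,p_n(d_+),\qquad M_n((-\infty,d_-))\le\frac Cn\,p_n(d_-).
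\end{equation}
\end{lemma}

\begin{proof}
Let $\eta$ be the distance from $D_2$ to the boundary of $D_3$, and let $\ell=\eta/n$. Let $G\in\mathcal G$ equal $p_n$ on $[u,v]$, vanish outside $[u-\ell,v+\ell]$, and be linear on the two remaining intervals. With $T_y(x)=p_n(y)(1-|x-y|/\ell)_+$ we have
$$
0\le G-p_n1_A\le T_u+T_v .
$$
Since $\|T_y\|_1=\ell p_n(y)$ and $\|T_y''\|=4p_n(y)/\ell$, Theorem \ref{quadrature} with $E=D_3$ gives
$$
\int T_y\,d\lambda_n+\int T_y\le\frac Cn\,p_n(y),\qquad y\in\{u,v\}.
$$
Put $\Sigma=p_n(u)+p_n(v)+\int_u^vp_n$. Then $\|G\|_1\le C\Sigma$. By Lemma \ref{general}(c), which also bounds the jumps of $G'$, we have $\|G''\|\le Cn\Sigma$. So Theorem \ref{quadrature} yields $|\int G\,d\lambda_n-\int G|\le C\Sigma/n$. As $M_n(A)=\int p_n1_A\,d\lambda_n$, this proves \eqref{int}.

Let $\theta=L+2$ and $x_0=\Lambda'(\theta)$. On $[d_+,x_0]$ we have $\phi'\ge1$ and hence $p_n(x)\le Cp_n(d_+)e^{-n(x-d_+)}$. Thus \eqref{int} gives $M_n((d_+,x_0])\le Cp_n(d_+)/n$. For $x>x_0$ we have $F(x)\le F(x_0)+\theta(x-x_0)$, so
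$$
M_n((x_0,\infty))\le e^{n(F(x_0)-\theta x_0+\Lambda(\theta))}=e^{-n\phi(x_0)}\le e^{-n\phi(d_+)-n(x_0-d_+)}\le\frac Cn\,p_n(d_+).
$$
The left tail is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{general}(a), $p_n(d_\pm)\le CZ_n^*$. So Lemma \ref{interval} with $A=D$ gives the first of the relations
\begin{equation}\label{partition}
|Z_n-Z_n^*|\le\frac Cn\,Z_n^*,\qquad Z_n\asymp Z_n^* .
\end{equation}
The second follows from the first for $n\ge n_0(\varrho,L)$. For $n<n_0$ both $Z_n$ and $Z_n^*$ are comparable to $e^{nF(d_+)}$, because $|F'|\le L$.

{\bf (1).} The bound on $\PP_n(m_n\notin D)$ follows from \eqref{outside}, \eqref{partition} and Lemma \ref{general}(a). For $z\in D$, Lemma \ref{interval} and Lemma \ref{general}(b) give
$$
\Bigl|M_n((z,\infty))-\int_z^{d_+}p_n\Bigr|\le\frac Cn\Bigl(p_n(z)+\int_z^{d_+}p_n\Bigr).
$$
Dividing by $Z_n$ and using \eqref{partition}, we obtain
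$$
|\PP_n(m_n>z)-\PP(Y_n>z)|\le\frac Cn\bigl(f_n(z)+\PP(Y_n>z)\bigr).
$$
The same argument for $(-\infty,z]$ bounds the same difference by $\frac Cn(f_n(z)+\PP(Y_n\le z))$.

{\bf (2).} This follows from (1) and $c\le\|f_n\|_\infty\le C\sqrt n$.

{\bf (3).} Let $A=[m-c/\sqrt n,m+c/\sqrt n]$ be the interval of Lemma \ref{general}(a). By \eqref{int} and \eqref{partition}, $\PP_n(m_n\in A)\ge c\|f_n\|_\infty/\sqrt n$ for $n\ge n_1(\varrho,L)$. At most $C\sqrt n$ possible values of $m_n$ lie in $A$. So $m_n$ has an atom of mass at least $c\|f_n\|_\infty/n$. This remains true for $n<n_1$, where $m_n$ takes a bounded number of values. The Kolmogorov distance to a continuous law is at least half the mass of any atom.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Choose $L$ with $F\in\mathcal F_L$, and an interval $A_0=[m-\eta,m+\eta]\subset A\cap D$ on which $\phi(x)-\phi(m)\ge\kappa(x-m)^2/4$. Put $s=(n\kappa)^{-1/2}$ and $N=sp_n(m)\asymp e^{-n\phi(m)}$. Let $r(w)=p_n(m+sw)/p_n(m)$ if $m+sw\in A_0$, and $r(w)=0$ otherwise. Then
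$$
|r(w)-e^{-w^2/2}|\le Cn^{-1/2}e^{-w^2/8},\qquad w\in\R .
$$
For $m+sw\in A_0$ this follows from Taylor's formula and
\begin{equation}\label{expdiff}
|e^{-x}-e^{-y}|\le|x-y|\,e^{-\min\{x,y\}}.
\end{equation}
For all other $w$ it holds because $|w|\ge c\sqrt n$. Hence \eqref{int} gives, for $z\ge0$,
\begin{equation}\label{tailfixed}
\frac1N\,M_n\bigl(A_0\cap(m+sz,\infty)\bigr)=\int_z^\infty e^{-w^2/2}dw+\OO\bigl(n^{-1/2}e^{-cz^2}\bigr).
\end{equation}

By compactness, $(A\setminus A_0)\cap D$ is covered by finitely many intervals in $D$ on which $\phi\ge\phi(m)+c$. So Lemma \ref{interval} yields $M_n(A\setminus A_0)\le Ce^{-cn}N$. The spins are bounded, so $M_n((m+sz,\infty))=0$ unless $z\le C\sqrt n$. Therefore \eqref{tailfixed} also holds with $A$ in place of $A_0$. The corresponding formula holds for $A\cap(-\infty,m+sz]$ and $z\le0$.

Adding the two formulas at $z=0$ gives $M_n(A)/N=\sqrt{2\pi}+\OO(n^{-1/2})$. Division proves the theorem for large $n$. For the remaining $n$ it suffices to enlarge $C$, since $W_n$ is bounded.
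\end{proof}

The lower bounds rest on the following observation.

\begin{lemma}\label{test}
Let $X$ and $X_0$ have densities $q$ and $q_0$. Suppose that on $[-1,1]$ the function $q_0$ is $C^1$ with $q_0\ge1/C_0$ and $|q_0'|\le C_0$, and that
$$
\frac{q(w)}{q_0(w)}=\frac1N\Bigl(1+\sum_{j=1}^6\beta_jw^j+e(w)\Bigr),\qquad|w|\le1,
$$
with $0<N\le C_0$. Then $\sum_j|\beta_j|\le C\bigl(\dK(X,X_0)+\sup_{[-1,1]}|e|\bigr)$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Choose polynomials $P_j$ with $\int_{-1}^1P_j(w)w^k\,dw=1_{\{j=k\}}$ for $0\le j,k\le6$. The function $H_j=1_{[-1,1]}P_j/q_0$ has total variation at most $C$, so $|\E H_j(X)-\E H_j(X_0)|\le C\dK(X,X_0)$. For $j\ge1$ we have $\E H_j(X_0)=0$ and $N\,\E H_j(X)=\beta_j+\int_{-1}^1P_je$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Put
$$
s=\frac1{\sqrt{n\kappa}},\qquad\varepsilon=ns^4=\frac1{n\kappa^2},\qquad\beta_1=\frac{sm}{1-m^2},\qquad\beta_3=-\frac{n\tau s^3}6,
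$$
and $\beta=|\beta_1|+|\beta_3|+\varepsilon$. Then $R_n\asymp\sqrt{\kappa/n}+\beta$ and $s^2=\kappa\varepsilon\le C\varepsilon$. By Lemma \ref{shape}(a), $\beta\le C\sqrt\varepsilon$ if $\varepsilon\le1$. By Lemma \ref{shape}(b), $w_1=y_1/s$ satisfies $|w_1|\asymp\varepsilon^{-1/2}$. The variable $V=(Y_n-m)/s$ has density $q=r/N$, where
$$
r(w)=\sqrt{\frac{I''(m+sw)}{I''(m)}}\,e^{-nU(sw)}\,1_D(m+sw),\qquad N=\int r .
$$

\emph{Upper bounds.} If $\varepsilon>1$, then $R_n>1$ and there is nothing to prove. Let $\varepsilon\le1$. We claim that
\begin{equation}\label{rbound}
|r(w)-e^{-w^2/2}|\le C\beta e^{-cw^2}+Ce^{-n\Delta}e^{-c(w-w_1)^2},\qquad w\in\R .
\end{equation}
For $|w|\le c_1\varepsilon^{-1/2}$, Lemma \ref{shape}(b) gives $m+sw\in D$ and $nU(sw)\ge w^2/4$. Also $|nU(sw)-w^2/2|\le|\beta_3||w|^3+C\varepsilon w^4$, and the square root in $r$ equals $1+\beta_1w+\OO(\varepsilon w^2)$. So \eqref{rbound} follows from \eqref{expdiff}. For $|w|>c_1\varepsilon^{-1/2}$ we bound $r$ by Lemma \ref{shape}(d) and use $e^{-cw^2}\le C\varepsilon e^{-cw^2/2}$. This proves the claim.

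We have $N\ge c$, because $r\ge c$ on $[-c_1,c_1]$. By \eqref{rbound}, $|N-\sqrt{2\pi}|\le C(\beta+e^{-n\Delta})\le C$. Therefore
$$
\Bigl|q(w)-\frac{e^{-w^2/2}}{\sqrt{2\pi}}\Bigr|\le C\beta e^{-cw^2}+Ce^{-n\Delta}\bigl(e^{-cw^2}+e^{-c(w-w_1)^2}\bigr).
$$
For $|w|\ge|z|$ we have $(w-w_1)^2\ge\varepsilon(w-w_1)^2\ge\varepsilon z^2/2-C$. Evaluating the last display at $z$ and integrating it over $\{|w|\ge|z|\}$, we get
\begin{align}
|\PP(V\le z)-\PP(Z\le z)|&\le C\beta e^{-cz^2}+Ce^{-n\Delta-c\varepsilon z^2},\label{VZ}\\
q(z)+\PP(|V|\ge|z|)&\le Ce^{-cz^2}+Ce^{-n\Delta-c\varepsilon z^2}.\notag
\end{align}
Now $f_n(m+sz)/n=\sqrt{\kappa/n}\,q(z)$ and $1/n=s\sqrt{\kappa/n}\le C\sqrt{\kappa/n}$. If $m+sz\in D$, Theorem \ref{main}(1) thus gives
\begin{equation}\label{WV}
|\PP_n(W_n\le z)-\PP(V\le z)|\le C\sqrt{\frac\kappa n}\,\bigl(e^{-cz^2}+e^{-n\Delta-c\varepsilon z^2}\bigr).
\end{equation}
If $m+sz\notin D$, the left side is at most $Ce^{-cn}$. It vanishes unless $|sz|\le2$, in which case $z^2\le Cn$. So \eqref{WV} holds for all $z$. Adding \eqref{VZ} and \eqref{WV} proves \eqref{nonunif} and the upper bound in \eqref{twosided}.

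\emph{Lower bound for $\varepsilon\le\varepsilon_0$.} Here $\varepsilon_0=\varepsilon_0(B)\le1$ is a small constant. Write $\delta=\dK(W_n,Z)$. The variable $W_n$ lives on a lattice of span $2\sqrt{\kappa/n}\le C$. Comparing the masses that $W_n$ and $Z$ give to an open gap of this lattice whose closure contains $0$, we find $\delta\ge c\sqrt{\kappa/n}$. By \eqref{WV} it follows that $\dK(V,Z)\le C\delta$.

If $\varepsilon_0$ is small, then $m+sw\in D$ for $|w|\le1$. For these $w$, Taylor's formula gives
$$
r(w)e^{w^2/2}=\exp\Bigl(\sum_{j=1}^4\beta_jw^j+\OO(\varepsilon s)\Bigr)=1+\sum_{j=1}^4\beta_jw^j+\OO(\beta\sqrt\varepsilon),
$$
where $\beta_2=s^2(\log I'')''(m)/4=\OO(\varepsilon)$ and $\beta_4=-\varepsilon\phi^{(4)}(m)/24$. By \eqref{four}, $|\beta_4|\ge\varepsilon/12$. Lemma \ref{test} now yields $\beta\le C\delta+C\beta\sqrt{\varepsilon_0}$. For small $\varepsilon_0$ we conclude that $\beta\le C\delta$, and hence $R_n\le C\delta$.

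Suppose that $\Delta<\infty$. For small $\varepsilon_0$ we have $|w_1|\ge2$, and $m+y_1\pm s\in D$ since $m+y_1\in D_0$. As $s\le\sqrt\kappa$, Lemma \ref{shape}(c) gives $q\ge ce^{-n\Delta}$ on $[w_1-1,w_1+1]$. By Chebyshev's inequality,
$$
ce^{-n\Delta}\le\PP(|V-w_1|\le1)\le2\dK(V,Z)+\PP(|Z|\ge|w_1|/2)\le C\delta+C\varepsilon\le C\delta .
$$

\emph{Lower bound for $\varepsilon>\varepsilon_0$.} We show that $\delta\ge c$. By Lemma \ref{shape}(a), $nU(sw)\le C(w^2+\varepsilon w^4)$. Since $s\varepsilon^{-1/4}=n^{-1/4}\le1$, we get $r(w)\ge c$ for $|w|\le c\varepsilon^{-1/4}$. Hence $N\ge c\varepsilon^{-1/4}$. For $z_0\ge C_1\varepsilon_0^{-1/2}$, Lemma \ref{shape}(b) then gives
$$
\PP(V>z_0)\le C\varepsilon^{1/4}\int_{z_0}^\infty e^{-\varepsilon w^4/24}dw\le C\int_{\varepsilon_0^{1/4}z_0}^\infty e^{-u^4/24}du .
$$
For a large $z_0=z_0(B)$ this is at most $\frac12\PP(Z>z_0)$. So $\dK(V,Z)\ge c$, and Theorem \ref{main}(2) gives $\delta\ge c-C/\sqrt n$. Finally, $W_n$ takes only $n+1$ values, so $\delta\ge1/(2n+2)$. The two bounds together show that $\delta\ge c$ for all $n$.
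\end{proof}

\begin{proof}[Proof of Theorem \ref{lines}]
Here
$$
\phi'(x)=x\,k(x),\qquad k(x)=\frac{x^2}3+\frac{x^4}5+\dots-K(\alpha+x).
$$
The function $k$ is strictly convex and tends to $\infty$ at $\pm1$. Its zeros satisfy $x^2\le3K(|\alpha|+1)$. At a minimizer $m$ we have $\kappa=m^2/(1-m^2)-2Km-\alpha K$. All asymptotic relations below refer to $K\to0$.

{\bf (1).} For small $K$ the function $k$ is positive. So $m=0$, $\kappa=|\alpha|K$, $\tau=-2K$ and $\Delta=\infty$. Hence $R_n\asymp(nK)^{-1/2}+(nK^2)^{-1}$.

{\bf (2).} The zeros of $k$ are $0$ and a point $m\sim3K$, and $\phi'$ changes sign only at $m$. So $\Delta=\infty$, $\kappa\sim3K^2$ and $\tau\sim4K$. Hence $R_n\asymp t+t^2$ with $t=(K^2\sqrt n)^{-1}$.

{\bf (3).} Now $k$ has two zeros $m_\pm\sim\pm\sqrt{3\alpha K}$. They minimize $\phi$ on $[0,1)$ and on $(-1,0]$ respectively. Since $\phi(-x)-\phi(x)=\frac23Kx^3$, the inequalities $\phi(m_\pm)\le\phi(-m_\mp)$ give
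$$
\tfrac23K|m_-|^3\le\phi(m_-)-\phi(m_+)\le\tfrac23Km_+^3 .
$$
So $m=m_+$ and $\Delta\sim2\sqrt3\,\alpha^{3/2}K^{5/2}$. Moreover $\kappa\sim2\alpha K$ and $\tau\sim2m$. Hence $R_n\asymp t+t^2$ with $t=(K\sqrt n)^{-1}$.

In each case the claim follows from \eqref{twosided}, since $\min\{1,t+t^2\}\asymp\min\{1,t\}$. The last assertion holds because convergence in distribution to $Z$ is equivalent to $\dK(W_n,Z)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
We have $|K|,|J|,|h|\le B+1$ and take $L=3(B+1)$. Recall that $I(y)=y^2/2+y^4/12+y^6/30+\cdots$, with positive coefficients. The variable $V=n^{1/4}Y_n$ has density proportional to $e^{Q_a(x)+\vartheta(x)}1_D(y)$, where $y=xn^{-1/4}$ and
$$
\vartheta(x)=-\tfrac12\log(1-y^2)-n\Bigl(I(y)-\frac{y^2}2-\frac{y^4}{12}\Bigr).
$$
For $y\in D$ we have $\vartheta(x)\le C$ and $|\vartheta(x)|\le C(x^2+x^6)/\sqrt n$. For $y\notin D$ we have $x^2/\sqrt n\ge c$. Hence the normalizing constant is of order one, and
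$$
|e^{\vartheta(x)}1_D(y)-1|\le C(x^2+x^6)/\sqrt n,\qquad x\in\R .
$$
It follows that $\dK(V,X_a)\le C/\sqrt n$ and $\|f_n\|_\infty\le Cn^{1/4}$. By Theorem \ref{main}(2), $\dK(S_n/n^{3/4},V)\le Cn^{-3/4}$. Differentiating the density of $X_b$ in $b$ gives $\dK(X_a,X_b)\le C|a-b|$. This proves the upper bound.

For the lower bound put $\zeta=|a-b|+n^{-1/2}$ and $\delta=\dK(S_n/n^{3/4},X_b)$. Suppose first that $\zeta\le\zeta_0$ for a small constant $\zeta_0$, so that $n$ is large. Consider the polynomial
$$
\Pi(x)=Q_a(x)-Q_b(x)+\frac1{\sqrt n}\Bigl(\frac{x^2}2-\frac{x^6}{30}\Bigr).
$$
The sum of the absolute values of its coefficients is of order $\zeta$. Indeed, the coefficient of $x^6$ controls $n^{-1/2}$, and the others then control $|a-b|$. On $[-1,1]$ the ratio of the densities of $V$ and $X_b$ is
$$
\frac1N\,e^{\Pi+\OO(1/n)}=\frac1N\bigl(1+\Pi+\OO(\zeta^2)\bigr),\qquad N\asymp1 .
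$$
Lemma \ref{test} gives $\zeta\le C(\delta+n^{-3/4}+\zeta^2)\le C\delta+C\zeta^{3/2}$. So $\delta\ge c\zeta$ if $\zeta_0$ is small.

Now let $\zeta>\zeta_0$. For $n\ge4/\zeta_0^2$ we have $|a-b|\ge\zeta_0/2$. On this compact set of pairs $(a,b)$ the function $\dK(X_a,X_b)$ is continuous and positive. Hence $\delta\ge c-C/\sqrt n$ for these $n$. Since $\delta\ge1/(2n+2)$ for all $n$, we get $\delta\ge c$. As $\zeta\le C$, the proof is complete.
\end{proof}

\section{Cram\'er-type moderate deviations across phase transitions}

Theorem \ref{main} also controls the relative error in the tails.

\begin{theorem}[Cram\'er-type moderate deviations]\label{cramer}
Let $\varrho$ and $L$ be as in Theorem \ref{main}. There are $c,C>0$, depending only on $\varrho$ and $L$, such that for all $n\ge1$, all $F\in\mathcal F_L$ and every global minimizer $m$ of $\phi$
$$
\biggl|\frac{\PP_n(\sqrt n\,(m_n-m)>x)}{\PP(\sqrt n\,(Y_n-m)>x)}-1\biggr|\le\frac{C(1+x)}{\sqrt n},\qquad0\le x\le c\sqrt n .
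$$
\end{theorem}

\begin{remark}
For the cubic model with fixed non-critical $(K,J)$, \cite[Theorem 6.1]{E} compares with the Gaussian tail, with error $\OO((1+x^3)/\sqrt n)$ for $x\le cn^{1/6}$. The smaller error and the longer range above are possible because the law of $Y_n$ contains the Cram\'er correction. For the Curie--Weiss model with fixed non-critical parameters, related results are in \cite{CFS,LLL} and, on the scale $\sqrt n$ at high temperature, in \cite{Zh,ADS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{cramer}]
Let $2c_0$ be the distance from $D_0$ to $d_+$, and let $0\le x\le c_0\sqrt n$. Put $z=m+x/\sqrt n$ and $\ell=c_0/((1+x)\sqrt n)$, so that $[z,z+\ell]\subset D$. Since $\phi'(m)=0$ and $\phi''\le C$ on $D$, we have for $y\in[z,z+\ell]$
$$
n(\phi(y)-\phi(z))\le Cn\ell\Bigl(\frac x{\sqrt n}+\ell\Bigr)\le C .
$$
Hence $\PP(Y_n>z)\ge c\ell f_n(z)$. By Theorem \ref{main}(1), the relative error is at most $\frac Cn(1+1/\ell)\le C(1+x)/\sqrt n$.
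\end{proof}

\end{document}
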